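\documentclass[runningheads]{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\newcommand{\e}{\epsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\begin{document}
\title{A Square-Root Law for Fair Scheduling on\\ Two or More Identical Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A scheduler that reads job sizes can greatly reduce total completion time, but it may harm individual jobs in the process. Niu, Totschnig and Vetta call a randomized mechanism {\em $\e$-fair} if every job's expected completion time is at most $1+\e$ times what it would be on a random machine in a random order. They show that perfect fairness ($\e=0$) costs a factor $\Omega(n)$ for $n$ jobs on one machine, and that $\e$-fairness costs at most $\frac{1}{4\e}+O(1)$ on any number of machines. We determine how far these guarantees can be improved on $m\ge2$ identical machines. For all $n\ge m\ge 2$ and $0\le\e\le1$, the best ratio to the optimal total completion time that an $\e$-fair mechanism can guarantee is
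\[
\max_{0<v<1}\ \frac{v(1-v)}{\e+\frac43\sqrt{2v(m-1)/n}}\ +\ O(1),
\]
where the additive error is bounded by an absolute constant. In particular, the price of perfect fairness is $\sqrt{n/(24(m-1))}+O(1)$. Thus a second machine gives a quadratic improvement with no bias at all. The lower bound holds for every lottery over schedules, even with preemption and migration. The matching mechanism is non-preemptive, and is $\e$-fair against every symmetric rule that fixes a schedule without reading the sizes. The benchmark does matter: against a random-order queue that reacts to job completions, the price of perfect fairness is $\Theta(n/m)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

An algorithm that uses personal data can usually serve society better than one that ignores it. The gain, however, may come at the expense of particular people. A natural safeguard is to promise each person an outcome nearly as good as the one she would get from an algorithm that never saw the data. One then asks how much welfare this promise costs.

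Niu, Totschnig and Vetta~\cite{NTV22} posed this question for machine scheduling, where the personal datum is the size of a job. On one machine, an exact promise is ruinous: the total completion time can be $\Omega(n)$ times the optimum. If each agent tolerates a loss of a fraction $\e$, the factor drops to about $\frac1{4\e}$. They extend the second guarantee to several machines by running their single-machine mechanism on each. The resulting picture is that bias is what buys efficacy, and that the number of machines is immaterial.

But is bias the only thing that buys efficacy? On one machine it is, for a simple reason. The size-weighted sum of the completion times is the same in every order, so one agent's gain is always another's loss. With two machines this is no longer true. A rule that ignores sizes will sometimes stack large jobs on the same machine, and a rule that reads sizes can avoid this waste. The time recovered can be spent on small jobs without hurting anybody.

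We determine how much this is worth. It reduces the price of perfect fairness on two machines from linear to $\sqrt{n/24}+O(1)$, and no mechanism can do better. More generally, we find the price of $\e$-fairness as a function of $n$, $m$ and $\e$, up to an additive constant.

\subsection{Overview and Results}

Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:problem} defines the model and bounds the total slack available to a fair mechanism. Section~\ref{sec:batch} introduces {\em batch scheduling mechanisms}. These recover the time wasted by a size-blind rule and share it among the agents by means of a single random demotion.

Section~\ref{sec:ratio} contains the main result. Write $a=(m-1)/n$ and
\begin{equation}\label{eq:rho}
\rho\ =\ \rho(\e,a)\ =\ \max_{0<v<1}\ \frac{v(1-v)}{\e+\frac43\sqrt{2av}} .
\end{equation}
For $n\ge m\ge2$ and $0\le\e\le1$, we give an $\e$-fair mechanism whose social cost is at most $\rho+O(1)$ times the optimum (Theorems~\ref{thm:fair} and~\ref{thm:upper}). We then construct an instance on which every $\e$-fair mechanism pays at least $\rho-2$ times the optimum (Theorem~\ref{thm:lower}). To interpret the formula, note that
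\[
\rho(0,a)=\frac1{\sqrt{24a}}
\qquad\text{and}\qquad
4\e+\sqrt{24a}\ \le\ \frac1\rho\ \le\ 4\e+\frac{16}{3}\sqrt a .
\]
So the extra machines act like an additional bias of order $\sqrt{(m-1)/n}$ that nobody has to bear. For small $\e$ well above this scale, the term $\frac1{4\e}$ of~\cite{NTV22} is asymptotically best possible among all mechanisms. Well below it, that term can be improved by an unbounded factor, and bias is asymptotically worthless.

These results concern static benchmarks, such as the one in~\cite{NTV22}. Section~\ref{sec:queue} shows that this restriction is needed. If the benchmark is a random-order queue that feeds each machine as it becomes free, then the price of perfect fairness is linear in $n/m$.

\section{Background and Related Work}\label{sec:background}

The price of fairness was introduced by Caragiannis et al.~\cite{CKK12} and Bertsimas et al.~\cite{BFT11}. In scheduling it has been studied for two agents sharing a machine~\cite{ACN19}, and for makespan when the machines are the agents~\cite{FGNP24}. Those works use different notions of fairness from ours. Closer in spirit is the design of queueing policies that improve on a reference policy for every job. Examples are the fair sojourn protocol of Friedman and Henderson~\cite{FH03} and its generalization by Dell'Amico et al.~\cite{DCM15}. These concern one preemptive server.

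The closest work is that of Niu et al.~\cite{NTV22}, whose model we adopt. Their {\em Pareto scheduling mechanisms} run a first section of small jobs in increasing order of size, followed by the other jobs in random order. They obtain the ratio $\frac1{4\e}+1+\frac\e4$, and a lower bound of $\frac1{4\e}+\frac12$ for these mechanisms on one machine as $n\to\infty$. On several machines they group the jobs into blocks of $m$, match each block to the machines at random, and then treat the machines separately. We borrow both the two sections and the blocks. The difference is that we order the blocks jointly across the machines and with a non-uniform lottery. We know of no earlier sublinear bound for perfect fairness on a fixed number of machines, and of no lower bound for $m\ge2$ that tracks $n$, $m$ and $\e$ together.

Two further ingredients have precedents. Our lower bound starts from an inequality of Eastman, Even and Isaacs~\cite{EEI64}. It is the parallel-machine form of the conservation law that underlies the single-machine scheduling polyhedron~\cite{Que93}, and we prove it by the standard mean busy time argument (see~\cite{GQSSW02}). Our random demotion resembles one step of the proportional rule of Moulin~\cite{Mou08}, also used by Cole et al.~\cite{CCGMO11}, which picks the last job with probability proportional to its size.

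\section{The Machine Scheduling Problem}\label{sec:problem}

There are $n$ agents and $m$ identical machines. Agent $i$ has one job, of size $d_i$, available at time zero. We label the jobs so that $d_1\ge d_2\ge\dots\ge d_n\ge0$. Except in examples and in Section~\ref{sec:queue}, we scale the sizes so that $\sum_i d_i=1$. A mechanism $\A$ maps each instance to a lottery over schedules. Let $c_i(\A)$ be the expected completion time of job $i$, and let $c(\A)=\sum_ic_i(\A)$ be the {\em social cost}. Schedules are non-preemptive unless stated otherwise. Throughout,
\[
a=\frac{m-1}{n},\qquad \beta=\frac{m-1}{m},\qquad \gamma=\frac mn,\qquad Q=\sum_i d_i^2 .
\]

\subsection{Blind Schedules and Optimal Schedules}

The social cost is minimized by taking the jobs in increasing order of size and dealing them cyclically to the machines~\cite{Bak74}. Its minimum value is
\begin{equation}\label{eq:opt}
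\OPT\ =\ \sum_{j=1}^n\lceil j/m\rceil\, d_j\ \ge\ 1 .
\end{equation}

Call a mechanism {\em blind} if it draws an assignment of jobs to machines, and an order on each machine, from a distribution that ignores the sizes and is invariant under renaming the agents. The machines then run without idling. In a blind mechanism, each job precedes each other job on the same machine with one common probability $p$. So job $i$ has cost $d_i+p(1-d_i)$.

The benchmark $\A^f$ of~\cite{NTV22} sends each job to an independent uniformly random machine and orders each machine uniformly at random. It has $p=\frac1{2m}$, so
\begin{equation}\label{eq:fair}
c_i(\A^f)=d_i+\frac{1-d_i}{2m}\qquad\text{and}\qquad c(\A^f)=1+\frac{n-1}{2m}.
\end{equation}
This is not quite the best blind mechanism. If machine $h$ receives $n_h$ jobs, then $p=\mathbb{E}\big[\sum_h\binom{n_h}2\big]/(n(n-1))$. By convexity, $p$ is minimized by the {\em balanced} mechanism $\A^b$, which deals the jobs cyclically in a uniformly random order. Also by convexity, $p\ge\frac{n-m}{2m(n-1)}\ge\frac{1-\gamma}{2m}$. Hence
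\begin{equation}\label{eq:balanced}
d_i+\frac{(1-\gamma)(1-d_i)}{2m}\ \le\ c_i(\A^b)\ \le\ c_i(\A^f).
\end{equation}

\subsection{Near-Fair Mechanisms}

Following~\cite{NTV22}, a mechanism $\A$ is {\em $\e$-fair} if $c_i(\A)\le(1+\e)\,c_i(\A^f)$ for every instance and every agent $i$. It is {\em perfectly fair} if it is $0$-fair. We call it {\em strongly $\e$-fair} if $c_i(\A)\le(1+\e)\,c_i(\A^b)$ always holds. Equivalently, it is $\e$-fair against every blind mechanism at once.

For given $n$ and $m$, the {\em efficacy ratio} of $\A$ is the supremum of $c(\A)/\OPT$ over all instances. The {\em price of $\e$-fairness} $\Phi_\e(n,m)$ is the infimum of this ratio over all $\e$-fair mechanisms. We will prove the upper bound for strong fairness and the lower bound for ordinary fairness. So the result is the same whichever of the two benchmarks one prefers.

\subsection{The Slack Created by a Second Machine}

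The next example shows a gain that is impossible on one machine.

\begin{quote}
{\tt Example I.} Take $m\ge2$ jobs of size $1$ and $n-m$ jobs of size $\delta\le\frac1{4n}$. Under $\A^f$ every job waits at least $\frac{m-1}{2m}\ge\frac14$ in expectation, so $c(\A^f)\ge n/4$. In the optimal schedule no job waits more than $n\delta\le\frac14$, and the social cost tends to $m$ as $\delta\to0$. Thus the optimal schedule is itself perfectly fair, although the benchmark is worse by a factor $\Omega(n/m)$.
\end{quote}

Such gains are limited by the following budget.

\begin{lemma}\label{lem:budget}
Let $m\ge1$. Every lottery $\A$ over schedules, even with preemption and migration, satisfies
\begin{equation}\label{eq:eei}
\sum_i d_i\,c_i(\A)\ \ge\ \frac1{2m}+\frac Q2 .
\end{equation}
If $\A$ is $\e$-fair, then the numbers $g_i=(1+\e)\,c_i(\A^f)-c_i(\A)$ are non-negative and
\begin{equation}\label{eq:budget}
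\sum_i d_i\,g_i\ \le\ \frac{\e+(m-1)Q+\e(2m-1)Q}{2m}.
\end{equation}
\end{lemma}
\begin{proof}
Inequality (\ref{eq:eei}) is that of~\cite{EEI64}. Fix a schedule with completion times $C_i$, and let $\chi_i(\xi)\in\{0,1\}$ indicate that job $i$ is running at time $\xi$. Job $i$ runs for $d_i$ units of time before $C_i$, so $\int\xi\chi_i(\xi)\,d\xi\le d_iC_i-d_i^2/2$. The function $\sum_i\chi_i$ is at most $m$ and has integral $1$, so $\int\xi\sum_i\chi_i(\xi)\,d\xi\ge\frac1{2m}$. Summing over $i$ and taking expectations gives (\ref{eq:eei}).

By (\ref{eq:fair}), $\sum_id_ic_i(\A^f)=\frac{1+(2m-1)Q}{2m}$. Multiplying by $1+\e$ and subtracting (\ref{eq:eei}) gives (\ref{eq:budget}).
\qed
\end{proof}

For $m=1$ and $\e=0$ the budget is zero, which explains the linear price found in~\cite{NTV22}. For $m\ge2$ the term $(m-1)Q$ appears alongside $\e$. This suggests where a square root should come from. Suppose $K$ equal jobs carry most of the load. Then the extra term acts like a bias of $(m-1)/K$, which should permit a ratio of order $K/m$. But these jobs also force $\OPT$ to be of order at least $K/m$, so that even $\A^f$ has ratio $O(n/K)$. The two estimates meet at $K\approx\sqrt{nm}$. The work lies in showing that the budget can really be spent, on every instance and with essentially no loss.

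\section{Batch Scheduling Mechanisms}\label{sec:batch}

From now on $n\ge m\ge2$ and $0\le\e\le1$. We first dispose of two easy kinds of instance. For the others we group the jobs into batches and run a lottery over the order of the batches.

\subsection{Easy Instances}

The {\em dedicated layout} of jobs $1,\dots,q$ puts job $1$ alone on one machine. It then places jobs $q,q-1,\dots,2$ in turn, each on the least loaded of the other $m-1$ machines. Let $u_i$ be the start time of job $i$. Then $u_1=0$, and for $i\ge2$ we have $u_i\le\frac1{m-1}\sum_{i<j\le q}d_j$. Since $m-1\ge m/2$, it follows that
\begin{equation}\label{eq:layout}
2m\,u_i\ \le\ 4\Big(\sum_{j=2}^q d_j-d_i\Big)\quad(2\le i\le q)
\qquad\text{and}\qquad
\sum_{i\le q}u_i\ \le\ \frac2m\sum_{j\le q}j\,d_j\ \le\ 2\,\OPT .
\end{equation}

\begin{lemma}\label{lem:easy}
If $n<5m$ or $d_1\ge\frac45$, then there is a strongly $0$-fair lottery of social cost at most $\frac72\OPT$.
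\end{lemma}
\begin{proof}
If $n<5m$, run $\A^b$ and apply (\ref{eq:opt})--(\ref{eq:balanced}). Otherwise $\gamma\le\frac15$ and $d_1\ge\frac45$, and we use the dedicated layout of all $n$ jobs. Job $1$ does not wait. For $i\ge2$, (\ref{eq:layout}) gives
\[
2m\,u_i\ \le\ 4\big(\tfrac15-d_i\big)\ \le\ \tfrac45(1-d_i)\ \le\ (1-\gamma)(1-d_i).
\]
So the schedule is strongly $0$-fair by (\ref{eq:balanced}). Its cost is at most $1+2\,\OPT\le3\,\OPT$.
\qed
\end{proof}

For the rest of this section, and in Lemmas~\ref{lem:wait}--\ref{lem:key}, assume that $n\ge5m$ and $d_1<\frac45$.

\subsection{Blocks and Batches}

Let $\tau=\lceil n/m\rceil$, and append dummy jobs of size zero to bring the number of jobs to $m\tau$. The parameters $n$, $a$ and $\gamma$ keep their original values. {\em Block} $r$ consists of jobs $(r-1)m+1,\dots,rm$. Let $M_r$ be its total size, with $M_{\tau+1}=0$, and let $P_r=M_1+\dots+M_r$. The $M_r$ are non-increasing, and $\OPT=\sum_r rM_r$.

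For a set $B$ of jobs, let $M(B)$ be its total size and define its {\em rebate} to be
\[
\sigma(B)\ =\ M(B)-\max_{j\in B}d_j .
\]
If the jobs of $B$ go to distinct machines they never delay one another, and the rebate measures this saving. Every job of block $r$ has size at least $M_{r+1}/m$. Hence the rebate $\sigma_r$ of block $r$ satisfies
\begin{equation}\label{eq:rebate}
\sigma_r\ \ge\ \beta M_{r+1}.
\end{equation}

The first block needs special care. If job $1$ dwarfs the others, this block has almost no rebate, even though job $1$ contributes much of the budget. We therefore merge it with some of the following blocks. Let $t$ be the largest index with $P_t\le\frac54d_1$, and let $t=1$ if there is none. As $P_\tau=1>\frac54d_1$ and $\tau\ge5$, we have $t<\tau$. The {\em head} is the union of blocks $1,\dots,t$. Its rebate is $Y=P_t-d_1$.

The {\em batches} are the head and the blocks $t+1,\dots,\tau$. A batch that is a single block is laid out with one job per machine. If $t\ge2$, the head is given the dedicated layout. In either case, let $u_i$ be the start time of job $i$ in the layout of its batch.

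\begin{lemma}\label{lem:batch}
Every job $i$ in a batch $B$ satisfies $2m\,u_i\le M(B)-\sigma(B)-d_i$. Moreover, $P_t\,Y\ge P_{t+1}^2/18$.
\end{lemma}
\begin{proof}
The first claim says that $2m\,u_i\le\max_{j\in B}d_j-d_i$. This is clear when $u_i=0$. Otherwise $B$ is the head, $t\ge2$ and $i\ge2$. Then $Y\le d_1/4$, and (\ref{eq:layout}) gives $2m\,u_i\le4(Y-d_i)\le d_1-d_i$.

For the second claim, (\ref{eq:rebate}) gives $M_{t+1}\le M_2\le2\sigma_1\le2Y$. So $P_{t+1}\le d_1+3Y$. By the choice of $t$ we also have $P_{t+1}>\frac54d_1$. Therefore $d_1<12Y$, and
\[
P_{t+1}^2\ \le\ d_1^2+6d_1Y+9Y^2\ \le\ 18\,d_1Y+18\,Y^2\ =\ 18\,P_t\,Y .
\]
\qed
\end{proof}

\subsection{The Mechanisms}

For $t\le k\le\tau$, the {\em $k$-th batch mechanism} $\R^k$ works as follows.
\begin{enumerate}
\item The {\em first section} consists of blocks $\tau,\tau-1,\dots,k+1$, in this order.
\item The {\em second section} consists of the remaining batches, in uniformly random order.
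\item Independently, at most one batch of the second section is {\em demoted} to the very end. Batch $B$ is the one demoted with probability $\sigma(B)$. These probabilities sum to at most $1$.
\item The layout of each batch is rotated by an independent, uniformly random cyclic shift of the machines. Each machine processes its parts of the batches in the chosen order, without idling.
\end{enumerate}
Two quantities govern $\R^k$. They are the size of the first section and the weighted rebate of the second:
\[
A_k=1-P_k,\qquad W_k=P_t\,Y+\sum_{r=t+1}^kM_r\,\sigma_r .
\]
Call $k$ {\em admissible} if
\begin{equation}\label{eq:admissible}
A_k\ \le\ W_k+\e-2\gamma .
\end{equation}
Our final mechanism $\R$ handles the easy instances as in Lemma~\ref{lem:easy}. On any other instance it runs $\R^k$ for the smallest admissible $k\in\{t,\dots,\tau\}$, and it runs $\A^b$ if there is none. After sorting, all the $A_k$ and $W_k$ are running sums, so $\R$ needs only $O(n\log n)$ arithmetic operations and random draws.

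\section{Fairness and Efficacy on Parallel Machines}\label{sec:ratio}

We show that $\R$ is fair, bound its social cost, and then prove that no fair mechanism is substantially better.

\subsection{The Fairness of Batch Scheduling}

The demotion turns the unequal rebates of the batches into a common credit $W_k$. This credit pays for the first section.

\begin{lemma}\label{lem:wait}
Under $\R^k$, the expected start time $w_i$ of every job $i$ satisfies
\[
2m\,w_i\ \le\ 1-d_i+A_k-W_k .
\]
\end{lemma}
\begin{proof}
Let $i$ belong to batch $B$, and let $T$ be the expected total size of the batches ordered before $B$. Each job of another batch lands on the machine of $i$ with probability $1/m$, independently of the order. So $w_i=T/m+u_i$.

Suppose $B$ is in the second section. Another batch $B'$ of that section precedes $B$ with certainty if $B$ is demoted, never if $B'$ is demoted, and with probability $\frac12$ otherwise. The overall probability is $\frac12(1+\sigma(B)-\sigma(B'))$. Summing over the second section,
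\begin{align*}
2T\ &=\ 2A_k+\sum_{B'\ne B}M(B')\big(1+\sigma(B)-\sigma(B')\big)\\
&=\ 2A_k+P_k-M(B)+\sigma(B)P_k-W_k\ \le\ 1+A_k-W_k-\big(M(B)-\sigma(B)\big).
\end{align*}
Adding the bound on $2m\,u_i$ from Lemma~\ref{lem:batch} proves the claim.

If $B$ is in the first section, then $u_i=0$ and $2T\le2A_k-d_i$. Rebates are at most $1$, so $W_k\le P_k=1-A_k$. Hence $2A_k\le1+A_k-W_k$, and the claim follows again.
\qed
\end{proof}

\begin{theorem}\label{thm:fair}
For $n\ge m\ge2$ and $0\le\e\le1$, the mechanism $\R$ is strongly $\e$-fair.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:easy}, and since $\A^b$ is strongly $0$-fair, we need only consider $\R^k$ with $k$ admissible. By (\ref{eq:balanced}) and $\e\le1$,
\begin{align*}
2m\big((1+\e)\,c_i(\A^b)-d_i\big)\ &\ge\ 2m\,\e\,d_i+(1+\e)(1-\gamma)(1-d_i)\\
&\ge\ \e\,d_i+(1+\e)(1-d_i)-2\gamma\ =\ 1-d_i+\e-2\gamma .
\end{align*}
This is at least $2m\,w_i$, by Lemma~\ref{lem:wait} and (\ref{eq:admissible}). As $c_i(\R^k)=d_i+w_i$, the theorem follows.
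\qed
\end{proof}

\subsection{The Efficacy of Batch Scheduling}

The excess cost of $\R^k$ is controlled by the number of blocks in its second section.

\begin{lemma}\label{lem:cost}
For $t\le k\le\tau$ we have $c(\R^k)\le\OPT+k/2$. Moreover, $c(\R^t)\le3\,\OPT$.
\end{lemma}
\begin{proof}
We count the dummy jobs as well, which can only increase the cost. The jobs of a block $r>k$ have total expected completion time $\sum_{r'\ge r}M_{r'}$. So the first section costs $S=\sum_{r>k}(r-k)M_r$. Observe that
\[
\OPT\ =\ \sum_{r\le k}rM_r+kA_k+S\ \ge\ P_k+kA_k+S .
\]
By Lemma~\ref{lem:wait}, the $km$ jobs of the second section cost at most $P_k+k(1+A_k)/2$. This gives the first claim.

When $k=t$ the second section is just the head. It costs $P_t+tA_t+\sum_{i\le tm}u_i$, and the last sum is at most $2\,\OPT$ by (\ref{eq:layout}). This gives the second claim.
\qed
\end{proof}

\subsection{The Efficacy Ratio}

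It remains to show that $k$ can be large only when $\OPT$ is large. We first record some properties of (\ref{eq:rho}), whose reciprocal is
\[
\frac1\rho\ =\ \min_{0<v<1}\left(\frac{\e}{v(1-v)}+\frac{\frac43\sqrt{2a}}{\sqrt v\,(1-v)}\right).
\]
Both terms are non-increasing on $(0,\frac13]$ and non-decreasing on $[\frac12,1)$. So the optimum is attained at some $v\in[\frac13,\frac12]$. Minimizing the two terms separately gives the first inequality below, and substituting $v=\frac12$ and $v=\frac13$ gives the second:
\begin{equation}\label{eq:rho-bounds}
4\e+\sqrt{24a}\ \le\ \frac1\rho\ \le\ \min\Big\{4\e+\frac{16}3\sqrt a,\ \ \frac92\e+\sqrt{24a}\Big\}.
\end{equation}

The next lemma is the heart of the upper bound. If an index is not admissible, then the small jobs outweigh the credit earned by the large ones. A small credit means that the large jobs are numerous, and a large credit means that the small jobs are heavy. Either way the optimum is expensive.

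\begin{lemma}\label{lem:key}
If $\ell\in\{t,\dots,\tau\}$ is not admissible, then $\phi:=\dfrac{\ell}{2\,\OPT}\le\rho+310.5$.
\end{lemma}
\begin{proof}
Write $A=A_\ell$, $W=W_\ell$ and $y=M_{\ell+1}$. For $r\le\ell$, let $x_r=M_r-y\ge0$. We split the optimum as
\[
\OPT=\sum_{r\le\ell}r\,x_r+F,\qquad\text{where}\qquad F=y\sum_{r\le\ell}r+\sum_{r>\ell}rM_r .
\]
Let $X=\sum_{r\le\ell}x_r=1-A-\ell y$. Since $\OPT\ge F\ge\frac\ell2(\ell y+A)$, we have
\begin{equation}\label{eq:X}
1-X\ \le\ 1/\phi .
\end{equation}

\smallskip\noindent{\em Step 1: bounding $F$.} We find a number $G$ such that, with $\Gamma=\e G+\frac43\sqrt{\beta G}$,
\begin{equation}\label{eq:G}
2\ell\le G\le4\tau,\qquad F\ge GA,\qquad \frac{\ell}{2\Gamma}\le\rho+1 .
\end{equation}
If $A=0$, take $G=4\tau$, and the first two conditions hold. Otherwise $y>0$. Put $z=A/y$ and $N=\ell+z$. Each of the last $\tau-\ell$ blocks has size at most $y$, so $N\le\tau$. The step function $\xi\mapsto M_{\lceil\xi\rceil}$ on $(\ell,\tau]$ is at most $y$ and has integral $yz$. Its first moment is therefore at least $y\int_\ell^N\xi\,d\xi$. Hence
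\[
F\ \ge\ y\int_0^N\xi\,d\xi\ =\ \frac{N^2}{2z}\,A .
\]
Take $G=\min\{4\tau,\,N^2/(2z)\}$. As $N^2\ge4\ell z$, the first two conditions again hold.

For the third, let $\bar\rho=\rho(\e,\beta/\tau)$. If $G=4\tau$, then
\[
\frac{\ell}{2\Gamma}\ \le\ \frac{\tau/2}{4\e\tau+\frac83\sqrt{\beta\tau}}\ =\ \frac{1/4}{2\e+\frac43\sqrt{\beta/\tau}}\ \le\ \bar\rho ,
\]
by taking $v=\frac12$ in (\ref{eq:rho}). If $G<4\tau$, put $v=z/N$. Then $G=N/(2v)$ and $\ell=(1-v)N$, so
\[
\frac{\ell}{2\Gamma}\ =\ \frac{v(1-v)}{\e+\frac43\sqrt{2v\beta/N}}\ \le\ \bar\rho .
\]
Finally, $m\tau\le n+m$ gives $\beta/\tau\ge a/(1+\gamma)$, and so $\bar\rho\le(1+\gamma)\rho$. By (\ref{eq:rho-bounds}) and $a\ge\gamma/2$, we have $\gamma\rho\le\sqrt{\gamma/12}\le1$. This proves (\ref{eq:G}).

\smallskip\noindent{\em Step 2: bounding the rest.} Let $\lambda=2\sqrt{\beta G}$. We claim that
\begin{equation}\label{eq:ramp}
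\sum_{r\le\ell}r\,x_r+GW\ \ge\ \lambda X-\frac\lambda3-18 .
\end{equation}
By (\ref{eq:rebate}), $M_r\sigma_r\ge\beta M_{r+1}^2$. Together with Lemma~\ref{lem:batch}, this gives
\[
W\ \ge\ \frac{P_{t+1}^2}{18}+\beta\sum_{r=t+2}^{\ell}x_r^2 .
\]
Completing the square,
\[
\frac{G\,P_{t+1}^2}{18}\ \ge\ \lambda P_{t+1}-\frac{9\lambda^2}{2G}\ \ge\ \lambda\sum_{r\le\min\{t+1,\ell\}}x_r-18 .
\]
Similarly, as $x_r\ge0$ and $4\beta G=\lambda^2$,
\[
r\,x_r+\beta G\,x_r^2\ \ge\ \lambda x_r-\frac{(\lambda-r)_+^2}{\lambda^2},
\]
where $(\cdot)_+$ is the positive part. Sum this over $t+2\le r\le\ell$, add the previous inequality, and use $\sum_{r\ge1}(\lambda-r)_+^2\le\lambda^3/3$. This yields (\ref{eq:ramp}).

\smallskip\noindent{\em Step 3: combining the bounds.} As $\ell$ is not admissible, $A>W+\e-2\gamma$. Also $2\gamma G\le8\gamma\tau\le8(1+\gamma)\le10$. So (\ref{eq:G}) and (\ref{eq:ramp}) give
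\[
\OPT\ \ge\ \sum_{r\le\ell}r\,x_r+GW+\e G-10\ \ge\ \e G+\tfrac23\lambda-\lambda(1-X)-28 .
\]
Now $\Gamma=\e G+\frac23\lambda$, and in particular $\lambda\le\frac32\Gamma$. By (\ref{eq:X}),
\begin{equation}\label{eq:final}
\OPT+28\ \ge\ \Gamma\Big(1-\frac3{2\phi}\Big).
\end{equation}
We may assume $\phi\ge6$. Since $\beta G\ge\ell$, we have $\Gamma\ge\frac43\sqrt\ell$. Then (\ref{eq:final}) and $\OPT\ge1$ give $29\,\OPT\ge\frac34\Gamma\ge\sqrt\ell$. Hence $\phi\le\frac{29}2\sqrt\ell\le11\,\Gamma$. Multiplying (\ref{eq:final}) by $\phi/\Gamma$, we conclude that
\[
\phi-\frac32\ \le\ \frac{\ell}{2\Gamma}+\frac{28\,\phi}{\Gamma}\ \le\ \rho+1+308 .
\]
\qed
\end{proof}

\begin{theorem}\label{thm:upper}
For $n\ge m\ge2$ and $0\le\e\le1$, the efficacy ratio of $\R$ is at most $\rho+312$.
\end{theorem}
\begin{proof}
On easy instances, and when $t$ is admissible, the ratio is at most $\frac72$ by Lemmas~\ref{lem:easy} and~\ref{lem:cost}. Suppose the smallest admissible index is $k>t$, and let $\ell=k-1$. By Lemma~\ref{lem:cost},
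\[
c(\R)\ \le\ \OPT+\frac{\ell+1}2\ \le\ \frac32\,\OPT+\frac\ell2 .
\]
If no index is admissible, let $\ell=\tau$. Then $c(\R)=c(\A^b)\le1+\tau/2$, so the same bound holds. In both cases $\ell$ is not admissible, and Lemma~\ref{lem:key} completes the proof.
\qed
\end{proof}

We have not tried to optimize the constant $312$. What matters here is that it does not depend on $n$, $m$ or $\e$.

\subsection{A Lower Bound for All Mechanisms}

The proof of Lemma~\ref{lem:key} indicates what a worst instance should look like. Step 1 is tight when the small jobs are all equal. Step 2 is nearly tight when the excess sizes $x_r$ decrease linearly to zero. We therefore place a linear ramp on top of a flat base.

\begin{theorem}\label{thm:lower}
For $n\ge m\ge2$ and $0\le\e\le1$, there is an instance on which every $\e$-fair lottery has social cost at least $(\rho-2)\,\OPT$. This holds even if the lottery may use preemption and migration.
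\end{theorem}
\begin{proof}
We may assume $\rho\ge2$. Let $v\in[\frac13,\frac12]$ attain the maximum in (\ref{eq:rho}), and set
\[
s=\sqrt{2av},\qquad H=\e+\tfrac43s,\qquad K=\Big\lceil\frac{ns}{v}\Big\rceil,\qquad \mu=\frac{\e+\frac23s+2\e s}{v}.
\]
Then $\rho H=v(1-v)\le\frac14$, so $\rho s\le\frac3{16}$ and $s\le\frac3{32}$. Since $\frac1n\le a\le\frac32s^2$, we have $K/n\le3s+\frac32s^2\le4s<1$. Also
\[
0\ <\ \mu\ \le\ \frac{H(1+2s)}{v}\ =\ \frac{(1-v)(1+2s)}{\rho}\ <\ 1 .
\]
The instance is
\[
d_j\ =\ \frac\mu n+(1-\mu)\,h_j,\qquad\text{where}\qquad h_j=\frac{2\,(K+1-j)_+}{K(K+1)}\qquad(1\le j\le n).
\]
Direct summation gives
\[
\sum_jh_j=1,\qquad\sum_j(j-1)h_j=\frac{K-1}3,\qquad\sum_jh_j^2=\frac{2(2K+1)}{3K(K+1)}\le\frac4{3K}.
\]
So the sizes are positive and non-increasing, and they sum to $1$.

We first bound the cost of an $\e$-fair lottery $\A$. The size vector is a convex combination of $h$ and the uniform vector, whose Euclidean norm is at most that of $h$. Hence $Q\le\frac4{3K}$, and
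\[
(m-1)\,Q\ \le\ \frac{4av}{3s}\ =\ \frac23s .
\]
As $2m-1\le3(m-1)$, the numerator in (\ref{eq:budget}) is at most $\e+\frac23s(1+3\e)=v\mu$. Every $g_j$ is non-negative, and the jobs $j>K$ have size $\mu/n$. So Lemma~\ref{lem:budget} gives $\sum_{j>K}g_j\le\frac{vn}{2m}$. By (\ref{eq:fair}), $c_j(\A^f)\ge\frac1{2m}$, so $c_j(\A)\ge\frac1{2m}-g_j$. Summing over $j>K$ and using $1-v\ge\frac12$,
\begin{equation}\label{eq:lower-alg}
\frac{2m}n\,c(\A)\ \ge\ 1-\frac Kn-v\ \ge\ (1-v)(1-8s).
\end{equation}

Next we bound the optimum. By (\ref{eq:opt}),
\[
\OPT\ \le\ 1+\frac1m\sum_j(j-1)\,d_j\ \le\ 1+\frac1m\Big(\frac{\mu n}2+\frac{K-1}3\Big).
\]
Now $2m/n\le4a=2s^2/v$ and $K-1\le ns/v$. Therefore
\begin{equation}\label{eq:lower-opt}
\frac{2m}n\,\OPT\ \le\ \frac{2s^2}v+\mu+\frac{2s}{3v}\ =\ \frac{\e+\frac43s+2\e s+2s^2}{v}\ \le\ \frac{H(1+2s)}v .
\end{equation}
Dividing (\ref{eq:lower-alg}) by (\ref{eq:lower-opt}),
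\[
\frac{c(\A)}{\OPT}\ \ge\ \rho\cdot\frac{1-8s}{1+2s}\ \ge\ \rho-10\,\rho s\ \ge\ \rho-2 .
\]
\qed
\end{proof}

For $\e=0$, the instance has about $\sqrt{6(m-1)n}$ jobs on the ramp. Any perfectly fair lottery must leave the remaining jobs with roughly two thirds of the waiting time they would suffer under $\A^f$.

\subsection{The Price of Fairness}

Theorems~\ref{thm:fair}, \ref{thm:upper} and~\ref{thm:lower}, together with (\ref{eq:rho-bounds}), give the main result.

\begin{corollary}\label{cor:main}
For all $n\ge m\ge2$ and $0\le\e\le1$,
\[
\rho\Big(\e,\frac{m-1}n\Big)-2\ \le\ \Phi_\e(n,m)\ \le\ \rho\Big(\e,\frac{m-1}n\Big)+312 .
\]
The same bounds hold for strongly $\e$-fair mechanisms. In particular,
\[
\Phi_0(n,m)\ =\ \sqrt{\frac{n}{24(m-1)}}+O(1).
\]
\end{corollary}

The corollary locates the range in which the guarantee of~\cite{NTV22} can be improved. Let $\e\to0$ and $a=(m-1)/n\to0$, so that $\rho\to\infty$. By (\ref{eq:rho-bounds}), $\Phi_\e\sim\frac1{4\e}$ if and only if $\e/\sqrt a\to\infty$. Likewise, $\Phi_\e\sim\Phi_0$ if and only if $\e/\sqrt a\to0$.

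\section{A Benchmark that Reacts to Completions}\label{sec:queue}

A blind mechanism commits to its assignment in advance. Suppose instead that the benchmark may watch the machines. Let $\A^q$ put the jobs in a uniformly random queue and start each on the first machine to become free. This rule never reads a size, yet it balances the loads. On suitable instances it uses up almost all the slack in (\ref{eq:eei}), and the linear price returns.

\begin{theorem}\label{thm:queue}
Let $n>2m$. Among mechanisms $\A$ with $c_i(\A)\le c_i(\A^q)$ for every instance and every agent, the best efficacy ratio lies between $\max\{1,\frac{n-2m}{6m}\}$ and $1+\frac{n-1}{2m}$. It is therefore $\Theta(n/m)$.
\end{theorem}
\begin{proof}
Under $\A^q$ a job waits at most $1/m$ times the total size ahead of it in the queue. So $c_i(\A^q)\le c_i(\A^f)$, and the upper bound follows from (\ref{eq:opt}) and (\ref{eq:fair}).

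For the lower bound, take $2m$ jobs of size $1$ and $N=n-2m$ small jobs of size $\delta<1/N$. The total size is $D=2m+N\delta$. The small jobs have total size less than $1$. Hence $\A^q$ always gives the next unit job to a machine that has received the fewest unit jobs. Each machine $h$ thus ends with load $L_h=2+b_h$, where $b_h\ge0$ and $\sum_hb_h=N\delta$. In a non-preemptive schedule without idle time, $\sum_id_iC_i=\frac12\sum_hL_h^2+\frac Q2$. Here
\[
\sum_hL_h^2-\frac{D^2}m\ =\ \sum_hb_h^2-\frac{(N\delta)^2}m\ \le\ (N\delta)^2 .
\]
By (\ref{eq:eei}), rescaled to total size $D$, it follows that
\[
\sum_id_i\big(c_i(\A^q)-c_i(\A)\big)\ \le\ \tfrac12(N\delta)^2 .
\]
Every term is non-negative, so the small jobs together gain at most $\frac12N^2\delta$ over $\A^q$.

With probability $\frac{m+1}{2m+1}>\frac12$, a given small job has at least $m$ unit jobs ahead of it in the queue. Every machine then has load at least $1$ before that job starts. Thus $c(\A)\ge\frac12N-\frac12N^2\delta$. As $\delta\to0$, this tends to $N/2$, while $\OPT$ tends to $3m$.
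\qed
\end{proof}

\section{Conclusion}

Against a static size-blind benchmark on two or more identical machines, perfect fairness costs a factor $\sqrt{n/(24(m-1))}+O(1)$. A single formula describes how this factor falls as bias is allowed. The benefit comes from coordinating the machines, and Theorem~\ref{thm:queue} shows that it disappears in the worst case once the benchmark coordinates them too. Two questions remain. What is the full trade-off in $n$, $m$ and $\e$ against the queue $\A^q$? And what takes the place of $m-1$ in (\ref{eq:rho}) when the machines have different speeds?

\end{document}
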